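# How Far Beyond Tsybakov? Model Margin Noise and the Minimizability Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Margin (MM) noise is a hypothesis-dependent relaxation of Tsybakov noise. We ask how much weaker it is when the hypothesis set has a free bias for each label, as affine classifiers and neural networks do. The answer is governed by the minimizability gap of the surrogate loss.

Take a comp-sum loss with parameter $q\in[0,2)$ and a distribution whose Bayes label is unique. If the gap vanishes, MM noise with constant $B$ implies Tsybakov noise with constant $4B$, for any number of labels, and $4$ is optimal. For a positive gap, we determine the worst Tsybakov tail up to constants independent of the number of labels. For example, a bounded sum-exponential gap turns the MM exponent $\alpha$ into the Tsybakov exponent $\alpha^2$, and no larger one.

We also show that MM noise on $\mathcal H$ yields the enhanced $\mathcal H$-consistency bound for predictors outside $\mathcal H$. When ties are allowed, this holds uniformly in the number of labels if and only if $q<1+\alpha$. We find the optimal rate in the remaining cases.

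## 1 Introduction

For the usual smooth surrogate losses, the excess zero-one error is at most of the order of the square root of the excess surrogate error (Zhang 2004; Bartlett, Jordan, and McAuliffe 2006). Tsybakov noise with exponent $\alpha$ improves the power from $1/2$ to $1/(2-\alpha)$. *$\mathcal H$-consistency bounds* (Awasthi et al. 2022) state such guarantees relative to a hypothesis set $\mathcal H$, with an additive term called the *minimizability gap*. Mao, Mohri, and Zhong (2025) established the improved power in that framework.

Mohri and Zhong (2025) obtained the same power under their *Model Margin (MM) noise* condition. Tsybakov noise limits the probability that some label is almost as likely as the best one. MM noise only limits, for each $h\in\mathcal H$, the probability that the label predicted by $h$ is slightly suboptimal. Their example separating the two conditions takes $\mathcal H$ to be a single Bayes classifier. This leaves a question open: *how much weaker is MM noise for the hypothesis sets that one trains?*

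We answer it for sets that are closed under adding a constant to the score of each label. With $n$ labels and no ties, constant predictors show that the two conditions differ by at most a factor $n$. For large label sets, the issue is how much of this factor can be realized. We show that realizing it forces a minimizability gap, and we compute how large that gap must be.

**Our contributions.**

- **Vanishing gap.** Without ties, the two conditions agree up to a factor $4$. This factor is optimal for every $\alpha$ (Theorem 4).
- **Positive gap.** We find, up to constants, the smallest gap that lets the Tsybakov tail exceed the MM bound by a given factor. Affine classifiers in the plane attain it (Theorem 5).
- **Bounds outside $\mathcal H$.** MM noise on $\mathcal H$ gives the power $1/(2-\alpha)$ for all measurable predictors, with a constant independent of $n$, if there are no ties or if $q<1+\alpha$ (Theorem 6). This threshold is exact, and we determine the rates at and above it (Theorem 7).
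- **Applications.** For a fixed positive gap, the worst Tsybakov tail decays polynomially for the sum-exponential loss, logarithmically for cross-entropy, and not at all for generalized cross-entropy (Corollary 8).

**Relation to prior work.** Mohri and Zhong (2025) prove that Tsybakov noise implies MM noise and that the converse can fail. Theorems 4 and 5 are sharp quantitative converses. Their consistency bounds apply only to members of $\mathcal H$. Extending them to other predictors by a union bound over labels costs a factor $n^{(1-\alpha)/(2-\alpha)}$. Theorem 6 removes this factor, and Theorem 7 shows when a dependence on $n$ must remain.

## 2 Related work

**Low-noise conditions.** The margin condition originates with Mammen and Tsybakov (1999). Multi-class versions are studied by Ávila Pires and Szepesvári (2016), Vigogna et al. (2022), and Mao, Mohri, and Zhong (2025). The last paper, like Bartlett, Jordan, and McAuliffe (2006), recovers the Tsybakov condition from an inequality assumed for all measurable classifiers. Our converses start from a restricted set. Kpotufe, Yuan, and Zhao (2022) show that the treatment of ties changes active learning rates. Sample complexity under Tsybakov noise (Hanneke, Wang, and Xu 2026) is a separate question, since all our statements concern population risks.

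**Comp-sum losses.** Mao, Mohri, and Zhong (2023, 2024) derive $\mathcal H$-consistency bounds for these losses and analyze their minimizability gaps. Their minimizers order the labels correctly, a fact that underlies top-$k$ consistency (Yang and Koyejo 2020; Cortes et al. 2024). Lemma 2 is a quantitative form of that fact.

**Techniques.** Lemma 1 uses the random sampling argument of Clarkson and Shor (1989). Its case $k=2$ is the folklore observation that a random directed cut contains a quarter of the arcs of a digraph on average. The first step of Theorem 6 is a variant of the thresholding arguments of Bartlett, Jordan, and McAuliffe (2006) and Audibert and Tsybakov (2007).

## 3 Preliminaries

**Setup.** The labels are $[n]$, with $n\ge2$. A predictor is a measurable map $h\colon\mathcal X\to\mathbb R^n$. It ranks the labels by decreasing score, breaking ties by index, and predicts the first one, $\mathsf h(x)$.

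A nonempty set $\mathcal H$ of predictors is *bias-closed* if $h+b\in\mathcal H$ for all $h\in\mathcal H$ and $b\in\mathbb R^n$. Examples are the affine maps $\mathbb R^d\to\mathbb R^n$ and any family of networks with an unconstrained output bias.

Let $p(x)$ be the vector of conditional label probabilities and $p^*(x)$ its largest entry. The *deficit* of a label $y$ is $\delta_y(x)=p^*(x)-p_y(x)$, and $y$ is *optimal* if its deficit is zero. The model margin is $\mu(h,x)=\delta_{\mathsf h(x)}(x)$. The minimal margin $\gamma(x)$ is the difference between the two largest entries of $p(x)$. A distribution is *tie-free* if $\gamma(X)>0$ almost surely.

**Noise conditions.** Fix $\alpha\in(0,1)$ and $B\ge1$, and write $\kappa=\alpha/(1-\alpha)$. Define
$$
F(t)=\sup_{h\in\mathcal H}\mathbb P[0<\mu(h,X)\le t],\qquad T(t)=\mathbb P[0<\gamma(X)\le t].
$$
The MM noise condition $\mathrm{MM}(\alpha,B)$ requires $F(t)\le Bt^\kappa$ for all $t>0$. Tsybakov noise with parameters $(\alpha,B)$ requires the distribution to be tie-free and $T(t)\le Bt^\kappa$ for all $t>0$. For tie-free distributions, $F\le T$.

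**Comp-sum losses.** Fix $q\in[0,2)$ and put $r=1/(2-q)$. For a score vector $s$ with softmax $\pi$, let
$$
\ell(s,y)=\int_{\pi_y}^1v^{q-2}\,dv .
$$
This is the sum-exponential loss for $q=0$, cross-entropy for $q=1$, and generalized cross-entropy for $1<q<2$.

Let $L(p)=\inf_s\sum_yp_y\ell(s,y)$. The infimum is approached as $\pi$ tends to the vector proportional to $(p_y^r)_y$. It is the Shannon entropy for $q=1$, and otherwise
$$
L(p)=\frac{\big(\sum_yp_y^r\big)^{1/r}-1}{1-q}
$$
(Mao, Mohri, and Zhong 2023, Section 4). The conditional regret is $R(s,p)=\sum_yp_y\ell(s,y)-L(p)$. We write $R_h(x)=R(h(x),p(x))$.

**Minimizability gap.** Let $\mathcal E_\ell(h)$ be the expected loss and $\mathcal E^*_\ell(\mathcal H)$ its infimum over $\mathcal H$, assumed finite. The gap $\mathcal M_\ell(\mathcal H)$ is $\mathcal E_\ell^*(\mathcal H)$ minus the expected pointwise infimum over $\mathcal H$ of the conditional loss. A bias-closed set realizes every score vector at each $x$. Hence, for every predictor $f$,
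$$
\mathcal M_\ell(\mathcal H)=\inf_{g\in\mathcal H}\mathbb E[R_g(X)],\qquad
\mathcal E_\ell(f)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E[R_f(X)].\tag{1}
$$
In the same way, $\mathcal E_{\ell_{0-1}}(f)-\mathcal E^*_{\ell_{0-1}}(\mathcal H)+\mathcal M_{\ell_{0-1}}(\mathcal H)=\mathbb E[\mu(f,X)]$.

**Moving probability mass.** Let $Z$ be a set of $k$ labels and let $y\notin Z$. For $0\le\theta<p_y$, obtain $p^\theta$ from $p$ by removing mass $\theta$ from $y$ and spreading it evenly over $Z$. Since $1-r=r(1-q)$, differentiation at $\theta>0$ gives
$$
\frac{d}{d\theta}L(p^\theta)=\frac1k\sum_{z\in Z}G_z,\qquad
G_z=rW^{1-q}\int_{p^\theta_z}^{p^\theta_y}v^{r-2}\,dv,\qquad W=\sum_j(p_j^\theta)^r.\tag{2}
$$
If $s_z\ge s_y$ for all $z\in Z$, the move does not increase the conditional loss of $s$. In that case,
$$
R(s,p)\ge L(p^\theta)-L(p).\tag{3}
$$
We also use the identity $(1-r)(1-q)=r-q\ge0$.

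**Constants.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $q$ and $\alpha$. In Theorem 7 and Corollary 8 they may also depend on $B$. They never depend on $n$.

## 4 Model Margin Noise versus Tsybakov Noise

The comparison is expressed through the function
$$
\phi(k,u)=u\int_0^u\Big(\frac1k+v\Big)^{q-2}dv=u\,k^{1-q}\int_1^{1+ku}\xi^{q-2}\,d\xi,\qquad k,u>0.
$$
It increases in both arguments, and doubling either argument multiplies it by at most $4$. Evaluating the integral gives
$$
\phi(k,u)\asymp
\begin{cases}
k^{2-q}u^2 & ku\le1,\\
k^{1-q}u & ku\ge1,\ q<1,\\
u\log(1+ku) & ku\ge1,\ q=1,\\
u^q & ku\ge1,\ q>1.
\end{cases}\tag{4}
$$

### 4.1 Key properties

MM noise is stated for the first label of each ranking. On a bias-closed set, it also controls the labels that follow.

**Lemma 1 (Masking).** *Let $\mathcal H$ be bias-closed, $g\in\mathcal H$, $u>0$, and let $k\ge2$ be an integer. Let $N(x)$ count the labels of rank at most $k$ under $g(x)$ whose deficit lies in $(0,u]$. Then $\mathbb E[N(X)]\le ekF(u)$. For $k=2$, $\mathbb E[N(X)]\le4F(u)$.*

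*Proof.* For a nonempty $S\subseteq[n]$, let $\mathsf g_S(x)$ be the first label of $S$ in the ranking of $g(x)$. Subtracting $m$ from all scores outside $S$ gives a member of $\mathcal H$. At each $x$, it predicts $\mathsf g_S(x)$ once $m$ is large. By bounded convergence,
$$
\mathbb P\big[0<\delta_{\mathsf g_S(X)}(X)\le u\big]\le F(u).\tag{5}
$$
Now put each label in $S$ independently with probability $1/k$. The label of rank $j\le k$ is the first label of $S$ with probability
$$
\frac1k\Big(1-\frac1k\Big)^{j-1}\ge\frac1k\Big(1-\frac1k\Big)^{k-1}.
$$
The right-hand side is at least $1/(ek)$, and equals $1/4$ for $k=2$. Averaging (5) over $S$ proves the lemma. ∎

Applying (5) to singletons gives the elementary bound $T\le nF$. To improve on it, we bound the cost of ranking a likely label too low.

**Lemma 2 (Cost of misranking).** *There is $c_0=c_0(q)>0$ with the following property. Let $p$ have largest entry $p^*$, let $p_y\ge p^*/2$, and let $u>0$. If $k\ge1$ labels $z$ satisfy $s_z\ge s_y$ and $p_z\le p_y-u$, then*
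$$
\text{(a)}\quad R(s,p)\ge c_0u^2(p^*)^{q-2},\qquad\qquad\text{(b)}\quad R(s,p)\ge c_0\,\phi(k,u).
$$

*Proof.* Let $Z$ be the set of these labels. By (3) with $\theta=u/4$, it suffices to bound the derivative (2) from below for $0<\theta<u/4$. Write $w=p_y^\theta$ and $v_z=p_z^\theta$. Then $w-v_z\ge u/2$, $w\ge3p^*/8$, and all entries of $p^\theta$ are at most $p^*$.

The last fact gives $W\ge(p^*)^{r-1}$ if $q\le1$, and $W\le(p^*)^{r-1}$ if $q\ge1$. In both cases $W^{1-q}\ge(p^*)^{q-r}$. On the upper half of $[v_z,w]$ we have $v\asymp w\asymp p^*$. Therefore
$$
G_z\gtrsim w^{q-2}(w-v_z)\ge(p^*)^{q-2}u/2,\tag{6}
$$
which proves (a).

For (b), it suffices to show that $G_z\gtrsim\phi(k,u)/u$ for at least half of the labels in $Z$.

*Case $q>1$.* At least half of these labels have $v_z\le2/k$. The map $w\mapsto w^{q-1}(1-v_z/w)$ increases for $w\ge v_z$. So (6) and (4) give
$$
G_z\gtrsim u(v_z+u/2)^{q-2}\gtrsim u(1/k+u)^{q-2}\asymp\phi(k,u)/u .
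$$

*Case $q\le1$.* Both $v_z$ and $v_z^r/W$ sum to at most one over $Z$. For at least half of the labels, both are therefore at most $4/k$. For those labels, $w/v_z\ge1+ku/8$. Substituting $v=v_z\xi$ and using $r\ge q$,
$$
G_z=r\Big(\frac{v_z^r}{W}\Big)^{q-1}\int_1^{w/v_z}\xi^{r-2}\,d\xi
\gtrsim k^{1-q}\int_1^{1+ku/8}\xi^{q-2}\,d\xi\gtrsim\frac{\phi(k,u)}u.\qquad∎
$$

Most of our extremal examples place a nearly optimal label where affine predictors cannot find it.

**Lemma 3 (Hiding a label).** *Let $d\ge2$ and let $S_1,\dots,S_d\subseteq[n]$ be nonempty. There are disjoint segments $I_i\subset\mathbb R^d$ and measurable maps $\sigma_i\colon I_i\to S_i$ such that:*

*(a) every affine predictor predicts $\sigma_i(x)$ on at most a fraction $2/|S_i|$ of $I_i$;*

*(b) for any score vectors $s^1,\dots,s^d$, some affine predictor equals $s^i$ on $I_i$ for every $i$.*

*Proof.* Take $I_i=[0,1]\times\{a_i\}$ with $a_1,\dots,a_d\in\mathbb R^{d-1}$ affinely independent. This gives (b).

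Let $k=|S_i|$. Cut $I_i$ into $2k$ equal periods, and each period into $k$ equal cells. Let $\sigma_i$ run through $S_i$ on the cells of each period. An affine predictor predicts a label $z$ on a subinterval of $I_i$, of length $l_z$ say. This subinterval meets at most $2kl_z+2$ periods. The total length on which the predictor agrees with $\sigma_i$ is thus at most $\sum_{z\in S_i}(2kl_z+2)/(2k^2)\le2/k$. ∎

### 4.2 Vanishing minimizability gap

**Theorem 4.** *If $\mathcal H$ is bias-closed and $\mathcal M_\ell(\mathcal H)=0$, then $T(t)\le4F(t)$ for all $t>0$. For tie-free distributions, $\mathrm{MM}(\alpha,B)$ therefore implies Tsybakov noise with parameters $(\alpha,4B)$. For every $\alpha$ and $q$, this implication is false with any constant smaller than $4$.*

*Proof.* By (1), there is a sequence $g_i\in\mathcal H$ with $R_{g_i}(X)\to0$ almost surely. Fix $x$ at which this convergence holds. By (2) and (3), ranking a label above a strictly more likely one incurs a regret of at least a positive number depending only on $p(x)$. So for large $i$, $g_i(x)$ orders the labels by probability. If $0<\gamma(x)\le t$, its second label then has deficit in $(0,t]$. Lemma 1 with $k=2$ and Fatou's lemma give $T(t)\le4F(t)$.

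*Optimality.* Fix an integer $N\ge3$, and put $Q=4^{1+1/\kappa}$ and $\lambda_l=(2Q)^{-l}$. Let $X=(i,j,l)$ be uniform on the triples in $[N]^3$ with $i\ne j$. Give label $i$, label $j$, and each other label of $[N]$ the respective probabilities
$$
\frac{te^{\lambda_l}}{e^{\lambda_l}-1},\qquad\frac{t}{e^{\lambda_l}-1},\qquad\frac{te^{-Q\lambda_l}}{e^{\lambda_l}-1}.
$$
For small $t$, these $N$ probabilities sum to less than one for every $l$. Spread the rest evenly over so many additional labels that each is less likely than every label of $[N]$. Then $\gamma\equiv t$. Every label other than $i$ and $j$ has deficit at least
$$
t\,\frac{1-e^{-Q\lambda_l}}{e^{\lambda_l}-1}\ge\frac{Qt}4=4^{1/\kappa}t .
$$
Let $\mathcal H=\{x\mapsto r(\log p(x)+b):b\in\mathbb R^n\}$. Its gap is zero, as $b=0$ shows.

Fix $b$. Let $S_l=\{z\in[N]:b_z\ge\max_{y\in[N]}b_y-Q\lambda_l\}$ and $a_l=|S_l|/N$, so that $a_l$ is non-increasing. Suppose the prediction at $(i,j,l)$ is $j$. Then $j\in S_l$ and $b_i\le b_j-\lambda_l$. Since $Q\lambda_{l+1}=\lambda_l/2$, also $i\notin S_{l+1}$. Using $a_l(1-a_{l+1})\le\frac14+a_l-a_{l+1}$, the probability of predicting $j$ is at most
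$$
\frac1{N-1}\sum_{l=1}^Na_l(1-a_{l+1})\le\frac{N/4+1}{N-1}=:\rho_N .
$$
Thus $F(v)=0$ for $v<t$, $F(v)\le\rho_N$ for $v<4^{1/\kappa}t$, and $F(v)\le1\le4\rho_N$ always. So $\mathrm{MM}(\alpha,B)$ holds with $B=\rho_Nt^{-\kappa}$, which exceeds one for small $t$. On the other hand, $T(t)=1=Bt^\kappa/\rho_N$, and $\rho_N\to1/4$. ∎

### 4.3 Positive minimizability gap

Suppose that the Tsybakov tail at $t$ reaches a level $m$ that is $K$ times the MM bound. The next theorem determines the gap that this requires.

**Theorem 5.** *For $t>0$ and $m\in(0,1]$, put*
$$
K=\frac m{Bt^\kappa},\qquad u=\Big(\frac mB\Big)^{1/\kappa}.
$$

*(a) Let $K\ge2^{\kappa+4}e$. If $\mathcal H$ is bias-closed, $\mathrm{MM}(\alpha,B)$ holds, and $T(t)\ge m$, then*
$$
\mathcal M_\ell(\mathcal H)\gtrsim m\,\phi(K,u).
$$

*(b) Let $1\le K\le n/16$ and $u\le1/20$, and let $\mathcal H$ be the affine predictors on $\mathbb R^2$. There is a tie-free distribution for which $\mathcal H$ contains a Bayes classifier, $\mathrm{MM}(\alpha,B)$ holds, $T(t)=m$, and*
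$$
\mathcal M_\ell(\mathcal H)\lesssim m\,\phi(K,u).
$$

*Proof of (a).* Put $k=\lfloor K/(4e)\rfloor$ and $u_0=(8e)^{-1/\kappa}u$. Since $u=K^{1/\kappa}t$, we have $k\ge4$ and $u_0\ge2t$. Fix $g\in\mathcal H$. Lemma 1 and Markov's inequality bound the probabilities of two events.

- Some label of rank at most $k$ has deficit in $(0,t]$. This has probability at most $ekBt^\kappa\le m/4$.
- At least $k/2$ labels of rank at most $k$ have deficit in $(0,u_0]$. This has probability at most $2eBu_0^\kappa=m/4$.

With probability at least $m/2$, we have $0<\gamma(x)\le t$ and neither event occurs. At such an $x$, let $y$ be a label of deficit $\gamma(x)$. Its rank exceeds $k$. There is only one optimal label, so at least $k/2-1\ge k/4$ of the first $k$ labels have deficit greater than $u_0$.

These labels $z$ are ranked above $y$ and satisfy $p_z\le p_y-u_0/2$. Moreover $p^*>u_0\ge2t$, so $p_y\ge p^*/2$. Lemma 2(b) gives
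$$
R_g(x)\ge c_0\,\phi(k/4,u_0/2)\gtrsim\phi(K,u).
$$
Take the expectation, and then the infimum over $g$.

*Proof of (b).* Put $k=\lceil2K\rceil$ and $\beta=1/(4k)$. Note that $t\le u$. Define a probability vector $p$ by
$$
p_1=\beta+2u+t,\qquad p_2=\beta+2u,\qquad p_3=\dots=p_{k+1}=\beta .
$$
The remaining mass $\rho$ is at least $1-\frac38-5u\ge\frac38$. Divide it evenly among $\lceil\rho/(\beta+u)\rceil\le4k$ further labels, which we call fillers. Each filler has probability between $(\beta+u)/2$ and $\beta+u$. At most $5k+1\le16K\le n$ labels are used, and the others have probability zero.

Apply Lemma 3 with $S_1=\{2,\dots,k+1\}$ and $S_2=\{1\}$. Put mass $m$ uniformly on $I_1$, and there let $p(x)$ be $p$ with the entries $2$ and $\sigma_1(x)$ exchanged. Put the remaining mass on $I_2$, where the label is always $1$. The constant label $1$ is the unique Bayes prediction, and $T(t)=m$.

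On $I_1$, the label $\sigma_1(x)$ has deficit $t$, and every other non-optimal label has deficit greater than $u$. Therefore
$$
F(v)\le
\begin{cases}
0&v<t,\\
2m/k\le Bt^\kappa&t\le v\le u,\\
m=Bu^\kappa&u<v<1,\\
1\le B&v\ge1,
\end{cases}
$$
and $\mathrm{MM}(\alpha,B)$ holds.

Let $\bar p$ be $p$ with its entries averaged over $S_1$. A score vector that is constant on $S_1$ has the same conditional loss under $\bar p$ as under $p(x)$, for every $x\in I_1$. Such vectors approach the infimum $L(\bar p)$. So Lemma 3(b) gives
$$
\mathcal M_\ell(\mathcal H)\le m\big(L(\bar p)-L(p)\big).
$$
We pass from $p$ to $\bar p$ by moving mass at most $2u$ from label $2$ to the rest of $S_1$. Along this path, $G_z\le rW^{1-q}\int_\beta^{\beta+2u}v^{r-2}dv$. It remains to show that this is $\lesssim\phi(k,u)/u$.

*Case $q\le1$.* At most $6k$ entries are nonzero, so $W\le(6k)^{1-r}$ and
$$
G_z\lesssim k^{1-q}\int_1^{1+8ku}\xi^{r-2}\,d\xi .
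$$
The integral is of order $\min\{1,ku\}$ for $q<1$, and of order $\log(1+ku)$ for $q=1$. Now apply (4).

*Case $q>1$.* The fillers give $W\gtrsim(\beta+u)^{r-1}$, so $W^{1-q}\lesssim(\beta+u)^{q-r}$. On the range of integration, $v^{r-2}\le(\beta+2u)^{r-q}v^{q-2}$. Hence
$$
G_z\lesssim\int_\beta^{\beta+2u}v^{q-2}\,dv=\frac{\phi(4k,2u)}{2u}\lesssim\frac{\phi(k,u)}u.\qquad∎
$$

Since $T\le nF$, the ratio $K$ never exceeds $n$. So Theorem 5 covers every feasible ratio, up to a constant at each end of the range.

The restriction $q<2$ is necessary. For the mean absolute error, $q=2$, the distribution in part (b) has zero gap, because a large bias on label $1$ approaches the optimal conditional loss everywhere.

## 5 $\mathcal H$-Consistency Bounds outside $\mathcal H$

For any predictor $f$, in $\mathcal H$ or not, write
$$
\begin{aligned}
A(f)&=\mathcal E_{\ell_{0-1}}(f)-\mathcal E^*_{\ell_{0-1}}(\mathcal H)+\mathcal M_{\ell_{0-1}}(\mathcal H),\\
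\varepsilon(f)&=\mathcal E_\ell(f)-\mathcal E^*_\ell(\mathcal H)+2\mathcal M_\ell(\mathcal H).
\end{aligned}
$$
For $f\in\mathcal H$, $\varepsilon(f)$ is at most twice the usual surrogate term of an $\mathcal H$-consistency bound.

### 5.1 The enhanced bound for all predictors

**Theorem 6.** *Let $\mathcal H$ be bias-closed and satisfy $\mathrm{MM}(\alpha,B)$. Assume that the distribution is tie-free or that $q<1+\alpha$. Then every measurable predictor $f$ satisfies*
$$
A(f)\lesssim\big(B^{1-\alpha}\,\varepsilon(f)\big)^{\frac1{2-\alpha}} .
$$

*Proof.* Fix $g\in\mathcal H$ and $\lambda>0$. Let $D=R_f+R_g$ and $\Omega=\{x:\mu(f,x)>\lambda D(x)\}$. Then
$$
A(f)\le\lambda\,\mathbb E[D]+\mathbb E[\mu(f,X)1_\Omega].\tag{7}
$$
By (1), the infimum of $\mathbb E[D]$ over $g$ is $\varepsilon(f)$. We bound the second term independently of $g$.

Fix $x\in\Omega$, and write $y=\mathsf f(x)$, $\mu=\mu(f,x)>0$ and $u=(p^*)^{2-q}/(c_0\lambda)$. The predictor $f$ ranks $y$ above an optimal label. So Lemma 2(a) gives $c_0\mu^2(p^*)^{q-2}\le D<\mu/\lambda$. It follows that
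$$
\mu<u,\qquad D<u/\lambda=c_0u^2(p^*)^{q-2}.\tag{8}
$$
Let $z$ be the first non-optimal label in the ranking of $g(x)$. We claim that $\delta_z\le2u$. Otherwise $p^*>2u$, so that $p_y>p^*/2$ and $p_z<p_y-u$. Since $g$ ranks $z$ above $y$, Lemma 2(a) would then contradict (8).

*Tie-free case.* Here $z$ has rank at most two, and $u\le1/(c_0\lambda)$. Lemma 1 gives
$$
\mathbb E[\mu(f,X)1_\Omega]\le\frac4{c_0\lambda}F\Big(\frac2{c_0\lambda}\Big)\lesssim B\lambda^{-1-\kappa}.
$$

*General case.* For $a\in\{1,\frac12,\frac14,\dots\}$, consider the part of $\Omega$ where $a/2<p^*\le a$. There are fewer than $2/a$ optimal labels, so $z$ has rank at most $2/a$. Both $\mu$ and $\delta_z$ are at most $u_a=\min\{a,\,2a^{2-q}/(c_0\lambda)\}$. By Lemma 1, this part contributes at most $u_a\min\{1,\,2eBu_a^\kappa/a\}$. Put
$$
\nu=1-(2-q)(1+\kappa)=\frac{q-1-\alpha}{1-\alpha}.
$$
Summing over $a$, we obtain for every $q\in[0,2)$
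$$
\mathbb E[\mu(f,X)1_\Omega]\lesssim\sum_a\min\Big\{B\lambda^{-1-\kappa}a^{-\nu},\ Ba^\kappa,\ \frac{a^{2-q}}\lambda\Big\}.\tag{9}
$$
If $q<1+\alpha$, then $\nu<0$, and the first entries of the minimum sum to a constant times $B\lambda^{-1-\kappa}$.

In both cases, $A(f)\lesssim\lambda\varepsilon(f)+B\lambda^{-1-\kappa}$ for all $\lambda>0$. Take $\lambda=(B/\varepsilon(f))^{1/(2+\kappa)}$, or let $\lambda\to\infty$ if $\varepsilon(f)=0$. The claim follows from $\frac{1+\kappa}{2+\kappa}=\frac1{2-\alpha}$. ∎

The theorem does not require $\mathcal H$ to contain a Bayes classifier. For cross-entropy it holds for every $\alpha$, with no assumption on ties.

### 5.2 The threshold $q=1+\alpha$

Let $\Gamma^*(\varepsilon)$ be the supremum of $A(f)$ over all $n$, all distributions, all bias-closed sets satisfying $\mathrm{MM}(\alpha,B)$, and all predictors with $\varepsilon(f)\le\varepsilon$. This is the best possible bound that does not depend on $n$.

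**Theorem 7.** *For all sufficiently small $\varepsilon>0$,*
$$
\Gamma^*(\varepsilon)\asymp
\begin{cases}
\varepsilon^{\frac1{2-\alpha}}&q<1+\alpha,\\[2pt]
\big(\varepsilon\log^{1-\alpha}(1/\varepsilon)\big)^{\frac1{2-\alpha}}&q=1+\alpha,\\[2pt]
\varepsilon^{\frac\kappa{\kappa+q-1}}&q>1+\alpha,\ \alpha\ge\frac12,\\[2pt]
\varepsilon^{\frac1{2-\kappa(2-q)}}&q>1+\alpha,\ \alpha\le\frac12 .
\end{cases}
$$
*The lower bounds are attained by affine hypothesis sets that contain a Bayes classifier.*

*Proof. Upper bounds.* The first case is Theorem 6. For the others, we use (7) and (9) with $\lambda\ge2$.

Split the sum in (9) at $a_0=\lambda^{-1/(q-1)}$, using the first entry above $a_0$ and the second below it. These entries agree at $a_0$, because $\nu+\kappa=(1+\kappa)(q-1)$. The sum is thus $\lesssim\lambda^{-1-\kappa}\log\lambda$ if $\nu=0$, and $\lesssim\lambda^{-\kappa/(q-1)}$ if $\nu>0$.

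For $\nu>0$, we may instead put $\zeta=1-\kappa(2-q)=\nu+2-q>0$ and split at $a_1=\lambda^{-\kappa/\zeta}$. We use the first entry above $a_1$ and the third below it. This bounds the sum by a constant times $\lambda^{-1/\zeta}$.

Adding $\lambda\varepsilon$ to each of these three estimates and minimizing over $\lambda$ gives the last three upper bounds.

*Lower bounds.* We build distributions from blocks, placed on the segments of Lemma 3. A *block* has parameters $(k,u,m)$ with $u\le1/(2k)$. It carries mass $m$, spread uniformly on its segment, and has a hidden label $\sigma(x)\in\{2,\dots,k+1\}$. The hidden label has probability $\frac{1+u}{k+1}-u$, and the other labels of $[k+1]$ have probability $\frac{1+u}{k+1}$. All mass outside the blocks lies on one more segment, where the label is always $1$. The constant label $1$ is then a Bayes prediction.

On a block, $p(x)$ arises from the uniform vector on $[k+1]$ by moving mass at most $u$ away from $\sigma(x)$. Along this path, the nonzero entries are of order $1/k$ and differ by at most $u$. Hence $W\asymp k^{1-r}$ and $|G_z|\lesssim k^{2-q}u$. By (2), scores that are zero on $[k+1]$ and sufficiently negative elsewhere have regret $\lesssim k^{2-q}u^2$. Together with Lemma 3(b), this bounds the gap.

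Let $f$ use these scores with a sufficiently small bonus on $\sigma(x)$. On the last segment, let it give label $1$ a sufficiently large score. For blocks $(k_j,u_j,m_j)$ we obtain
$$
A(f)=\sum_jm_ju_j,\qquad\varepsilon(f)\lesssim\sum_jm_jk_j^{2-q}u_j^2.\tag{10}
$$

*One block.* Take $n=k+1$ and $m=ku^\kappa/2$. Then $F(v)=0$ for $v<u$, and $F(v)\le2m/k=u^\kappa$ for $v<1$. So $\mathrm{MM}(\alpha,1)$ holds. Each of the following choices satisfies $u\le1/(2k)$ and $m\le1$.

- For $q<1+\alpha$, take $k=1$ and $u\le\frac12$. Then $A(f)\asymp u^{1+\kappa}$ and $\varepsilon(f)\lesssim u^{2+\kappa}$.
- For $q>1+\alpha$ and $\kappa\ge1$, take $u=1/(2k)$. Then $A(f)\asymp u^\kappa$ and $\varepsilon(f)\lesssim u^{\kappa+q-1}$.
- For $q>1+\alpha$ and $\kappa\le1$, take $u=k^{-1/\kappa}/2$. Then $A(f)\asymp u$ and $\varepsilon(f)\lesssim u^{2-\kappa(2-q)}$.

*Several blocks.* Let $q=1+\alpha$. For $N\ge1$, put $n=2^N+1$, $\lambda=2^{(N+1)/\alpha}$ and $c=(1-2^{-\alpha})/2$. For $j=1,\dots,N$, take
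$$
k_j=2^j,\qquad u_j=k_j^{\alpha-1}/\lambda,\qquad m_j=ck_ju_j^\kappa=ck_j^{1-\alpha}\lambda^{-\kappa}.
$$
Then $u_j\le1/(2k_j)$ and $\sum_jm_j\le2^{N+1}\lambda^{-\kappa}=2^{-(N+1)\kappa}$.

For $v<2^{-(N+1)}$, only hidden labels can have deficit in $(0,v]$. The numbers $u_j^\kappa$ form a geometric sequence with ratio $2^{-\alpha}$, so
$$
F(v)\le\sum_{j:\,u_j\le v}2cu_j^\kappa\le v^\kappa .
$$
For $2^{-(N+1)}\le v<1$, we have $F(v)\le\sum_jm_j\le v^\kappa$. Thus $\mathrm{MM}(\alpha,1)$ holds. By (10), $A(f)=cN\lambda^{-1-\kappa}$ and $\varepsilon(f)\lesssim N\lambda^{-2-\kappa}$, where $N\asymp\log\lambda$.

In each family indexed by $k$ or $N$, the bounds on $\varepsilon(f)$ tend to zero, and consecutive bounds have a bounded ratio. Since $\Gamma^*$ is non-decreasing, the lower bounds hold for all small $\varepsilon$. ∎

Both exponents for $q>1+\alpha$ are strictly smaller than $1/(2-\alpha)$. No such loss occurs inside $\mathcal H$. Indeed, Lemma 2(a) gives $R_h\ge c_0\mu(h,\cdot)^2$. In the examples above, the bound of Mohri and Zhong (2025), applied to $\ell/c_0$, therefore gives the power $1/(2-\alpha)$ for all $h\in\mathcal H$, uniformly in $n$. The slower rates require three things together: a predictor outside $\mathcal H$, tied labels, and $q\ge1+\alpha$.

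## 6 Applications

**The worst Tsybakov tail.** Let $T^*(t,\varepsilon)$ be the supremum of $T(t)$ over all $n$, all distributions, and all bias-closed sets with $\mathrm{MM}(\alpha,B)$ and $\mathcal M_\ell(\mathcal H)\le\varepsilon$.

**Corollary 8.** *Let $\omega=\alpha(\kappa+q)$. For all $t,\varepsilon\in(0,1]$,*
$$
T^*(t,\varepsilon)\asymp
\begin{cases}
t^\kappa&\varepsilon\le t^{2+\kappa},\\[2pt]
\big(\varepsilon\,t^{\kappa(2-q)}\big)^{\frac\alpha{2+\alpha(1-q)}}&t^{2+\kappa}\le\varepsilon\le t^\omega,\\[2pt]
\big(\varepsilon\,t^{\kappa(1-q)}\big)^{\frac\alpha{1+\alpha(1-q)}}&\varepsilon\ge t^\omega,\ q<1,\\[2pt]
\big(\varepsilon/\log(1+\varepsilon t^{-\kappa})\big)^\alpha&\varepsilon\ge t^\omega,\ q=1,\\[2pt]
\varepsilon^{\frac\kappa{\kappa+q}}&\varepsilon\ge t^\omega,\ q>1 .
\end{cases}
$$
*The lower bounds are attained by affine hypothesis sets and tie-free distributions.*

*Proof.* Let $\Psi(m)=m\,\phi(mt^{-\kappa},m^{1/\kappa})$. This function increases continuously from $0$ to $\infty$, and $\Psi(cm)\le c\Psi(m)$ for $c\le1$. Let $m_\varepsilon$ solve $\Psi(m_\varepsilon)=\varepsilon$. Since $\Psi(2)\ge2\phi(1,1)\ge1$, we have $m_\varepsilon\le2$. We claim that
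$$
T^*(t,\varepsilon)\asymp\max\{t^\kappa,m_\varepsilon\}.
$$
By Theorem 5(a), either $T(t)\lesssim t^\kappa$ or $\Psi(T(t))\lesssim\varepsilon$. This gives the upper bound.

For the lower bound, first take two labels and two points. One point has mass $t^\kappa$ and margin $t$, and the other has margin $1$. Affine predictors have zero gap and satisfy $\mathrm{MM}(\alpha,1)$, so $T^*\ge t^\kappa$. Next take $m=cm_\varepsilon$ for a small constant $c$. If $m<Bt^\kappa$, the first example suffices. Otherwise Theorem 5(b) applies for large $n$, and gives $T(t)=m$ with gap at most $\varepsilon$. This proves the claim.

It remains to invert $\Psi$. For $m\le t^{\alpha\kappa}$, (4) gives $\Psi(m)\asymp m^{1-q+2/\alpha}t^{-\kappa(2-q)}$. In particular, $\Psi(t^\kappa)\asymp t^{2+\kappa}$ and $\Psi(t^{\alpha\kappa})\asymp t^\omega$. For $m\ge t^{\alpha\kappa}$, $\Psi(m)$ is of order
$$
m^{1-q+1/\alpha}t^{-\kappa(1-q)},\qquad m^{1/\alpha}\log\big(1+m^{1/\alpha}t^{-\kappa}\big),\qquad m^{1+q/\kappa},
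$$
for $q<1$, $q=1$ and $q>1$ respectively. Solving $\Psi(m)\asymp\varepsilon$ gives the stated formulas. ∎

For $q<1$ and a tie-free distribution, a gap of at most one therefore implies Tsybakov noise with exponent
$$
\alpha'=\frac{\alpha^2(1-q)}{1-\alpha q}
$$
and a constant independent of $n$. No larger exponent has this property. For the sum-exponential loss, $\alpha'=\alpha^2$. Table 1 collects the standard cases.

| Loss | $q$ | $T^*(t,\varepsilon)$ for fixed $\varepsilon$ and small $t$ | Power $\frac1{2-\alpha}$ outside $\mathcal H$, ties allowed |
|---|---|---|---|
| Sum-exponential | $0$ | $(\varepsilon t^\kappa)^{\alpha/(1+\alpha)}$ | always |
| Cross-entropy | $1$ | $\big(\varepsilon/\log(1+\varepsilon t^{-\kappa})\big)^\alpha$ | always |
| Generalized cross-entropy | $(1,2)$ | $\varepsilon^{\kappa/(\kappa+q)}$ | if and only if $q<1+\alpha$ |

*Table 1: Consequences of MM noise on a bias-closed set, uniformly in the number of labels.*

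**Ensembles.** For $q\le1$, the loss is convex in the scores. Let $f$ be a finite average of predictors $h_i\in\mathcal H$ with $\varepsilon(h_i)\le\varepsilon$. Then $\varepsilon(f)\le\varepsilon$. The average need not belong to $\mathcal H$, and it may predict labels that no $h_i$ predicts. Theorem 6 still gives $A(f)\lesssim(B^{1-\alpha}\varepsilon)^{1/(2-\alpha)}$, independently of $n$ and of the size of the ensemble.

**Sequence labels.** Suppose that the labels are sequences of length $d$ over a finite alphabet, and that $\mathcal H$ is only closed under biases of the form $\sum_{i=1}^db_{i,y_i}$. In the proof of Lemma 1, forbid each position–symbol pair independently with probability $1/(d+1)$. Given two distinct sequences, the first survives and the second does not with probability at least
$$
\frac1{d+1}\Big(1-\frac1{d+1}\Big)^d\ge\frac1{e(d+1)} .
$$
So the case $k=2$ of Lemma 1 holds with $e(d+1)$ in place of $4$. If $\inf_{g\in\mathcal H}\mathbb E[R_g]=0$, the proof of Theorem 4 then gives $T\le e(d+1)F$, although the number of labels is exponential in $d$.

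## 7 Conclusion

On bias-closed hypothesis sets and without ties, MM noise can improve on Tsybakov noise by more than a factor four only if the surrogate model is misspecified. Theorem 5 determines, up to constants, the minimizability gap that a given improvement requires. For comp-sum losses with $q<1+\alpha$, including cross-entropy, MM noise on $\mathcal H$ gives the enhanced bound for every predictor. Our arguments use unbounded biases. The corresponding trade-off for bounded biases remains open, as does the one for sequence models with a positive gap.

## References

Audibert, J.-Y.; and Tsybakov, A. B. 2007. Fast learning rates for plug-in classifiers. *Annals of Statistics* 35(2).

Ávila Pires, B.; and Szepesvári, C. 2016. Multiclass classification calibration functions. arXiv:1609.06385.

Awasthi, P.; Mao, A.; Mohri, M.; and Zhong, Y. 2022. $\mathcal H$-consistency bounds for surrogate loss minimizers. *ICML*.

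Bartlett, P. L.; Jordan, M. I.; and McAuliffe, J. D. 2006. Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101(473).

Clarkson, K. L.; and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

Cortes, C.; Mao, A.; Mohri, C.; Mohri, M.; and Zhong, Y. 2024. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140.

Hanneke, S.; Wang, H.; and Xu, M. 2026. Optimal learning under Tsybakov noise. arXiv:2608.08416.

Kpotufe, S.; Yuan, G.; and Zhao, Y. 2022. Nuances in margin conditions determine gains in active learning. *AISTATS*. arXiv:2110.08418.

Mammen, E.; and Tsybakov, A. B. 1999. Smooth discrimination analysis. *Annals of Statistics* 27(6).

Mao, A.; Mohri, M.; and Zhong, Y. 2023. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*. arXiv:2304.07288.

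Mao, A.; Mohri, M.; and Zhong, Y. 2024. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.

Mao, A.; Mohri, M.; and Zhong, Y. 2025. Enhanced $\mathcal H$-consistency bounds. *ALT*. arXiv:2407.13722.

Mohri, M.; and Zhong, Y. 2025. Beyond Tsybakov: Model margin noise and $\mathcal H$-consistency bounds. arXiv:2511.15816.

Vigogna, S.; Meanti, G.; De Vito, E.; and Rosasco, L. 2022. Multiclass learning with margin: Exponential rates with no bias-variance trade-off. arXiv:2202.01773.

Yang, F.; and Koyejo, S. 2020. On the consistency of top-$k$ surrogate losses. *ICML*. arXiv:1901.11141.

Zhang, T. 2004. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research* 5.
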